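\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\V}[1]{\langle#1\rangle}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\G}{\Gamma}
\newcommand{\A}{\Rightarrow}
\newcommand{\al}{\alpha}

\begin{document}

\title{Extended recursors in the Calculus of Algebraic Constructions:\\
a correction and a simpler normalization proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Blanqui stated that the Calculus of Algebraic Constructions is strongly
normalizing if reduction is confluent, recursors are admissible, and
the symbols other than weak recursors meet the syntactic conditions of
his thesis. Admissibility refers to an interpretation of types. We show
that, for the interpretation as printed, the statement has a
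counterexample. We prove it for a corrected interpretation, in which
variables range over well-typed terms. The syntactic conditions are
restated, with one minor restriction on predicate-level rules. The proof
has one definition for all inductive types and one main induction for
all symbols, and it imports no computability lemma. Of the two halves of
admissibility, it only needs head-computability.
\end{abstract}

\section{Introduction}

A typed $\lambda$-calculus can obtain its data types from impredicative
encodings, like the Calculus of Constructions (CC) \cite{cc}, from
built-in recursors, like the Calculus of Inductive Constructions (CIC)
\cite{cic}, or from rewrite rules, like the Calculus of Algebraic
Constructions (CAC) \cite{lics,thesis,mscs}. The termination conditions
of CAC reject some recursors of CIC. For example, the rule for
heterogeneous equality forces two predicate arguments to be equal, and
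so is not \emph{safe}.

To accept such rules, Blanqui \cite{tlca} introduced \emph{extended
recursors}. He calls a set of recursors \emph{admissible} if it is
\emph{head-computable} and \emph{complete w.r.t. accessibility}. His
main theorem asserts strong normalization when reduction is confluent,
recursors are admissible and distinct from constructors, and strong
recursors and non-recursor symbols meet the conditions of \cite{thesis}.

His proof uses two interpretations of inductive types, which Matthes
\cite{matthes} calls introduction-based and elimination-based. Four
separate inductions show that the second gives reducibility candidates,
that primitive types contain all strongly normalizable terms, that
recursors are computable, and that constructors are computable. For the
other symbols, the computability lemmas of \cite{thesis} must be carried
over to the new interpretation. The journal version \cite{fi} keeps the
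two interpretations and takes those lemmas from \cite{mscs}. We know of
no simpler proof.

Our starting point is to test only the \emph{head-reducts} of a
recursor. Say that a term \emph{passes} if its accessible arguments are
computable, and so are the head-reducts of the recursors applied to it.
We interpret every inductive type by the strongly normalizable terms all
of whose reducts pass. This is a candidate because neutral terms pass
vacuously. Completeness holds by construction, and head-computability
says that constructors with computable arguments pass. The four
inductions disappear: recursors and constructors become two immediate
cases of the induction that the other symbols need anyway. In addition,
one definition covers both the positive and the recursive
predicate-level systems, which \cite{lics} interprets separately.

We do not prove the theorem for the interpretation printed in
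\cite{tlca}, because it is false there (Section~\ref{sec-cex}). That
interpretation lets variables range over ill-typed terms, while the
conditions on rules only control well-typed instances. We therefore use
well-typed terms. We also interpret predicates by partial functions and
fix the interpretation of primitive types in advance.
Theorem~\ref{thm} is Blanqui's statement with admissibility read in this
interpretation, and with the conditions of Section~\ref{sec-cac}. The
canonical weak recursors of CIC are still accepted
(Section~\ref{sec-cic}). We do not treat the extension of \cite{tlca} to
inductive-recursive types.

The method is that of Tait and Girard \cite{girard}. The interpretation
schema and the outline of Lemma~\ref{lem-gs} are Blanqui's. Restricting
to well-typed terms follows Coquand and Gallier \cite{cg}, as
\cite{thesis} did, and an infinite environment is used for this purpose
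by Luo \cite{luo}. Riba \cite{riba} studies the description of
candidates by their non-neutral terms. Blanqui, Genestier and Hermant
\cite{bgh} interpret type-level rewriting by a least partial function,
in a calculus without polymorphism.

\section{The Calculus of Algebraic Constructions (CAC)}
\label{sec-cac}

Terms are given by $t::=s\mid x\mid f\mid[x:t]t\mid tt\mid(x:t)t$, where
$s\in\{\star,\Box\}$. Each symbol $f$ has a closed type
$\tau_f=(\vec x:\vec T)U$, where $|\vec x|$ is its arity, and we put
$\G_f=\vec x:\vec T$. A term is \emph{algebraic} if it is built from
variables and from symbols applied to exactly their arity. A rule
$f\vec l\to r$ has an algebraic left-hand side, which contains the free
variables of $r$. A symbol is \emph{defined} if it heads a rule, and
\emph{constant} otherwise.

The relation $\to$ is the union of $\beta$-reduction and rewriting.
\textbf{We assume that it is confluent}, and write $\equiv$ for
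convertibility. A \emph{head-reduct} is the result of a step at the
root. On the set $\SN$ of strongly normalizable terms, the transitive
closure $\succ$ of the union of $\to$ and the strict superterm relation
is well founded.

The typing rules are (ax), (var), (weak), (prod), (abs), (app) and
(conv) of CC, with $\equiv$ in (conv), and the rule (symb), which infers
$\vdash f:\tau_f$ from $\vdash\tau_f:s$. We write
$\sigma:\G\leadsto\G'$ for a well-typed substitution. Symbols are
compared by a total quasi-ordering with well-founded strict part. The
symbols in a right-hand side for $f$ are $\le f$, and $\tau_f$ is
typable using only symbols $<f$.

Each rule $f\vec l\to r$ comes with an environment $\G$ and a
substitution $\rho$ that fixes the variables of $\G$. With
$\gamma=\{\vec x\mapsto\vec l\}$, they satisfy:
\begin{itemize}
\item $\G\vdash f\vec l\rho:U\gamma\rho$ and $\G\vdash r:U\gamma\rho$;
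\item if $f\vec l\sigma$ is typable in $\G'$, then
$\sigma:\G\leadsto\G'$ and $\sigma\equiv\rho\sigma$.
\end{itemize}
We use the elementary metatheory of \cite{thesis,mscs}: substitution,
inversion, uniqueness of types up to $\equiv$, subject reduction, and
the division of well-typed terms into objects, predicates and kinds.
Kinds have the form $(\vec x:\vec T)\star$.

The letters $C,D$ denote constant predicate symbols, with types
$(\vec z:\vec V)\star$. A \emph{constructor} of $C$ is any symbol,
possibly defined, of type $(\vec x:\vec T)C\vec v$. Some predicate
arguments of $C$ may be declared \emph{monotone}. Consider an occurrence
reached by entering only the two sides of products, bodies of
abstractions, function parts of applications and monotone arguments. It
is \emph{positive} if the path enters an even number of product domains,
and \emph{negative} otherwise. A type is \emph{$C$-positive} if, outside
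its object subterms, it contains no defined predicate symbol and no
$D>C$, and every $D\simeq C$ occurs only positively.

Here are the conditions of \cite{thesis,lics}, in the form in which we
use them. Recursors are defined in Section~\ref{sec-rec}. Each rule has
a partial map $\kappa$ from the predicate variables of $\G$ to argument
positions, with $l_{\kappa(y)}\rho=y$.\footnote{In \cite{lics}, the two
requirements that we express with $\kappa$ are independent. Using one
map for both is the restriction mentioned in the abstract. It can only
exclude a predicate-level rule in which two predicate arguments coincide
after applying $\rho$.}

\begin{description}
\item[(C1)] Each constructor $c:(\vec x:\vec T)C\vec v$ has a set
$\Acc(c)$ of \emph{accessible} arguments. If $j\in\Acc(c)$, then $T_j$
is $C$-positive, and each predicate variable $x$ of $T_j$ is some
$v_{\iota_x}$ (condition I6). If $\iota_x$ is monotone, $x$ occurs only
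positively in $T_j$.

\item[(C2)] Some predicate symbols are declared \emph{primitive}. If $C$
is primitive, the accessible arguments of its constructors have types
$E\vec w$ with $E$ primitive. If $C$ also has recursors, this holds for
all arguments of its constructors, and $C$ takes no predicate argument.
The right-hand sides of a defined primitive symbol have the form
$[\vec y:\vec W]E\vec u$ with $E$ primitive.

\item[(C3)] The other defined predicate symbols are \emph{simple}. In
their rules, $\vec l$ contains only constant symbols and variables, and
each predicate variable $y$ of $r$ is $l_{\kappa(y)}$. At most one of
these rules applies at the root of a term.

\item[(C4)] Each defined symbol other than a weak recursor is
\emph{first-order} or \emph{higher-order}. For a first-order symbol, $U$
is $\star$, or $C\vec v$ with $C$ primitive. First-order rules are
algebraic, contain only first-order and constant symbols, and terminate
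on algebraic terms. They duplicate no variable, unless there are no
other rules. Higher-order rules satisfy the General Schema below. They
are also \emph{safe}: if $x_i$ is a predicate variable free in $\vec T$
or $U$, then $i$ is in the range of $\kappa$.
\end{description}

Fix a rule as above. For a constructor $c:(\vec y:\vec U)C\vec v$,
$j\in\Acc(c)$ and $\delta=\{\vec y\mapsto\vec u\}$, put
\[(c\vec u,\;C\vec v\delta\rho)\ \rhd\ (u_j,\;U_j\delta\rho).\]
This step and the argument $j$ are \emph{recursive} if
$U_j=(\vec a:\vec W)D\vec w$, where $D\simeq C$, neither is primitive,
and no predicate symbol $\simeq C$ occurs in $\vec W$ or $\vec w$.

Each symbol has a \emph{status}, a list of multisets of argument
positions, each marked \emph{plain} or \emph{ranked}. Equivalent symbols
have the same list of marks. A ranked position has a declared type
$C\vec v$ with $C$ not primitive. Lists of pairs (term, type) are
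compared along the status, by the lexicographic extension of the
multiset extensions of the following relations. At plain positions, the
terms are compared by the subterm ordering. At ranked positions, $(t,T)$
is greater than $(x\vec t,\,D\vec w\{\vec a\mapsto\vec t\})$ if
$x\G=(\vec a:\vec W)D\vec w$ and $(t,T)\rhd^+(x,x\G)$ by recursive
steps.

\begin{definition}[General Schema]
Let $\vdash_c$ be generated by the typing rules, starting from
$\G\vdash_c\star:\Box$ and adding only fresh variables, with (symb)
replaced by:
\begin{description}
\item[(acc)] from $\G\vdash_c x\G:s$ infer $\G\vdash_c x:x\G$;
\item[(symb$^<$)] for $g<f$, from $\G'\vdash_c\tau_g:s$ infer
$\G'\vdash_c g:\tau_g$;
\item[(symb$^\simeq$)] for $g\simeq f$ of type $(\vec y:\vec U)V$ and
$\delta=\{\vec y\mapsto\vec u\}$, from $\G'\vdash_c\tau_g:s$ and all
$\G'\vdash_c u_j:U_j\delta$ infer $\G'\vdash_c g\vec u:V\delta$,
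provided that $(\vec l,\vec T\gamma\rho)$ is greater than
$(\vec u,\vec U\delta)$.
\end{description}
The rule satisfies the General Schema if $\G\vdash_c r:U\gamma\rho$ and,
for each $x$ in $\G$, there is $i$ with
$(l_i,T_i\gamma\rho)\rhd^*(x,x\G)$.
\end{definition}

\section{Strong normalization}

This section contains the part of the proof that does not depend on
inductive types. The \emph{neutral} terms are all terms except
abstractions, constructor-headed terms, and defined symbols applied to
fewer arguments than their arity. If $t$ is neutral, then $tu$ is
neutral and has no head-reduct. A \emph{candidate} is a set of terms
that (R1) is included in $\SN$, (R2) is closed under $\to$, and (R3)
contains each neutral term whose one-step reducts it contains.
Candidates contain the variables and form a complete lattice. A least
upper bound is obtained by closing the union under (R3), which adds only
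neutral terms.

Fix an infinite environment $\Delta$ in which every well-formed type or
kind is the type of infinitely many variables. A term is
\emph{primitive} if it is convertible to a term of the grammar
$h::=E\mid ht\mid[x:t]h$, with $E$ a primitive symbol. If $t$ is
primitive, so is $tu$. The grammar is closed under reduction by (C2).
Hence no product is primitive, and $C\vec t$ is primitive only if $C$
is.

\begin{definition}[Values]
We define sets $\cR_T$, each with a distinguished element $\top$. A
\emph{value} over $T$ is a pair $(t,S)$ with $S\in\cR_T$, such that
$S=\top$ if $t$ is primitive. We put $(t,S)\equiv(t',S)$ if
$t\equiv t'$.
\begin{itemize}
\item If $T$ has type $\star$, then $\cR_T$ is a singleton.
\item $\cR_s$ is the set of candidates, and $\top=\SN$.
\item For a kind $(x:U)K$, $\cR_{(x:U)K}$ is the set of partial
functions from values over $U$, taken up to $\equiv$, to $\cR_K$. Here
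$\top$ maps every value to $\top$.
\end{itemize}
A \emph{valuation} $\al$ of $\G$ gives each $x$ in $\G$ a value
$\al(x)=(x\al,S)$ over $x\G$, with $\Delta\vdash x\al:(x\G)\al$. It acts
on terms by substituting the first components.
\end{definition}

The set $\cR_T$ is unchanged by conversion and by well-typed
substitution. We write $\al_x^q$ for $\al$ extended by $x\mapsto q$.

\begin{definition}[Interpretation schema]
\label{def-schema}
Let $I$ give elements $I_f\in\cR_{\tau_f}$ to predicate symbols. For $t$
well typed in $\G$ or equal to $\Box$, and $\al$ a valuation of $\G$, we
define $\I t_\al$ by the first clause that applies, and put
$\V t_\al=(t\al,\I t_\al)$.
\begin{itemize}
\item $\I t_\al=\top$ if $t$ is an object or a sort, or if $t\al$ is
primitive.
\item $\I x_\al$ is the second component of $\al(x)$.
\item $\I f_\al=I_f$ and $\I{tu}_\al=\I t_\al(\V u_\al)$. When these do
not exist, take $\top$ by default.
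\item $\I{[x:U]v}_\al$ is the function $q\mapsto\I v_{\al_x^q}$ on the
classes of the values $q\in|U|_\al$.
\item $\I{(x:U)V}_\al=\{t\mid\forall q=(u,S)\in|U|_\al,\
tu\in\I V_{\al_x^q}\}$.
\end{itemize}
Here $|T|_\al$ is the set of values $(u,S)$ such that
$\Delta\vdash u:T\al$, $u\in\I T_\al$ and $S\in\Tot_\al(T)$. For a kind
$(x:U)K$,
\[\Tot_\al((x:U)K)=\{R\mid\forall q\in|U|_\al,\
R(q)\mbox{ exists and is in }\Tot_{\al_x^q}(K)\},\]
and $\Tot_\al(T)=\cR_T$ otherwise. The valuation $\al$ is \emph{valid}
if $\al(x)\in|x\G|_\al$ for all $x$.

The term $t$ is \emph{defined at} $\al$ if its evaluation takes no
default. Thus the first two clauses always give defined terms, and the
last two require $U$ to be defined at $\al$ and the body to be defined
at $\al_x^q$ for all $q\in|U|_\al$.
\end{definition}

Note that $\top\in\Tot_\al(T)$. So $|T|_\al$ contains $(x,\top)$ for
every variable $x$ of type $T\al$.

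\begin{lemma}
\label{lem-subst}
Let $\G\vdash t:T$.
\begin{enumerate}
\item $\I t_\al\in\cR_T$.
\item $\I t_\al$, the definedness of $t$, and $\Tot_\al(t)$ and
$|t|_\al$ when they make sense, depend only on the values of the free
variables of $t$, up to $\equiv$.
\item Let $\sigma:\G\leadsto\G'$, let $\al$ be a valuation of $\G'$, and
let $\V\sigma_\al$ be the valuation $x\mapsto\V{x\sigma}_\al$. Then
$\I{t\sigma}_\al=\I t_{\V\sigma_\al}$, and likewise for $\Tot$ and
$|\cdot|$. If $t$ is defined at $\V\sigma_\al$, and $x\sigma$ is defined
at $\al$ for each $x$ free in $t$, then $t\sigma$ is defined at $\al$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $t$. For (2) and (3), the first clause applies on one
side exactly when it applies on the other, and the other clauses commute
with the change of valuation. For (1), we must check that a product
gives a candidate. For (R1), apply its elements to a variable of type
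$U\al$. Property (R2) is inherited from the codomain. For (R3), let $t'$
be neutral with all its one-step reducts in the set, and let
$q=(u,S)\in|U|_\al$. Then $t'u$ is neutral and has no head-reduct, so
$t'u\in\I V_{\al_x^q}$ by induction on $u\in\SN$, using (2).\qed
\end{proof}

Suppose that each constant predicate symbol is interpreted by a total
function. Defined primitive symbols need no interpretation. We now
interpret the simple symbols.

Let $\al$ be a valuation of $\G_f$ with $(f\vec x)\al=f\vec l\sigma$ for
some rule. The \emph{matching valuation} $\mu$ of the environment of
this rule sends $y$ to $(y\sigma,S)$. Here $S$ is the second component
of $\al(x_{\kappa(y)})$ if $\kappa(y)$ exists, and $\top$ otherwise. We
write $I_f(\al)$ for $I_f$ applied to the values $\al(\vec x)$.

\begin{definition}[Simple symbols]
\label{def-simple}
By induction on the precedence, interpret the simple symbols $F$ of an
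equivalence class by the least partial maps such that, for every
valuation $\al$ of $\G_F$ whose terms are normal:
\begin{itemize}
\item if $(F\vec x)\al$ is normal, then $I_F(\al)=\top$;
\item if it matches a rule $F\vec l\to r$, and $r$ is defined at the
matching valuation $\mu$, then $I_F(\al)=\I r_\mu$.
\end{itemize}
These maps are curried, so that only the last application can fail.
\end{definition}

The least maps exist. At most one clause applies, with at most one rule,
by (C3). By (C4), the symbols equivalent to $F$ are fully applied in
$r$. So once $r$ is defined, extending the maps leaves it defined with
the same value.

\begin{lemma}[Conversion]
\label{lem-conv}
If a well-typed term $t$ is defined at $\al$ and $t\to t'$, then $t'$ is
defined at $\al$, with the same $\I\cdot_\al$, $\Tot_\al$ and
$|\cdot|_\al$. By confluence, these therefore agree on convertible terms
that are both defined at $\al$.
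\end{lemma}

\begin{proof}
By induction on $t$. If the first clause of Definition~\ref{def-schema}
applies to $t$, it applies to $t'$. Assume that it does not. A step in
an immediate subterm is handled by the induction hypothesis.

If $t=([x:U]v)u$ is contracted, then $\V u_\al$ is convertible to an
element of $|U|_\al$. So $v$ is defined at $\al_x^{\V u_\al}$, with
value $\I t_\al$, and Lemma~\ref{lem-subst}(3) applies.

If $t=F\vec l\sigma$ and $t'=r\sigma$, then $F$ is simple and $I_F$
exists at $\V{\vec l\sigma}_\al$. Since the symbols of $\vec l$ are
constant, the normal forms of $\vec l\sigma\al$ are $\vec l\sigma'$ with
$\sigma'\equiv\sigma\al$. By Definition~\ref{def-simple}, $r$ is defined
at the matching valuation $\mu$ and $\I t_\al=\I r_\mu$. Each predicate
variable $y$ of $r$ is $l_{\kappa(y)}$, so $y\sigma$ is defined at
$\al$, and $\mu\equiv\V\sigma_\al$ on the variables of $r$.
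Lemma~\ref{lem-subst} applies again.\qed
\end{proof}

Fix a valuation $\mu$ of an environment $\G_0$, possibly empty. A
judgment $\G_0,\G\vdash t:T$ is \emph{sound} if, for every extension
$\al$ of $\mu$ that is valid on $\G$, both $t$ and $T$ are defined at
$\al$ and $\V t_\al\in|T|_\al$.

\begin{lemma}[Soundness]
\label{lem-sound}
The typing rules other than (symb), used over $\G_0$, preserve
soundness.
\end{lemma}

\begin{proof}
The rules (ax), (var) and (weak) are immediate. The rule (conv) is
Lemma~\ref{lem-conv}. For (app), instantiate the product at $\V u_\al$
and use Lemma~\ref{lem-subst}(3).

For (prod) and (abs), definedness and membership in $\Tot$ are read off
the premises. The premises also give $U\al\in\SN$, and show that the
instance of the body is in $\SN$, by giving $x$ a fresh variable as its
value. This settles (prod). For (abs), let $q=(u,S)\in|U|_\al$. Then
$([x:U]v)\al\;u\in\I V_{\al_x^q}$ by (R3) and induction on the
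reductions of the annotation, the body and $u$. Indeed, each head-reduct
encountered is $v\al_x^q\in\I V_{\al_x^q}$ or one of its reducts.\qed
\end{proof}

\section{Extended recursors}
\label{sec-rec}

\begin{definition}[Extended recursors]
Each $C:(\vec z:\vec V)\star$ has a possibly empty set $\Rec(C)$ of
\emph{recursors}. A recursor is a symbol
$f:(\vec z:\vec V)(z:C\vec z)(\vec y:\vec U)V$, of arity
$|\vec z|+1+|\vec y|$, that is not a constructor and satisfies:
\begin{itemize}
\item $f\vec v\,t\,\vec u$ has a head-reduct only if $t$ is
constructor-headed;
\item $(\vec y:\vec U)V$ is $C$-positive, and $z_i$ occurs only
positively in it if $i$ is monotone.
\end{itemize}
It is \emph{weak} if it is an object and \emph{strong} if it is a
predicate.
\end{definition}

The clause on monotone arguments is from \cite[Section~8]{tlca}. We do
not need the further requirement of \cite{tlca} that right-hand sides
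avoid $\vec z$.

\begin{definition}[Interpretation of inductive types]
Let $J$ interpret the constant predicate symbols $\le C$, and let
$\vec p$ be values for the arguments of $C$. A \emph{test} for $t$ at
$\vec p$ consists of some $f\in\Rec(C)$ and a valuation $\al$ of $\G_f$
with $\al(\vec z)\equiv\vec p$, $\vec z\al\in\SN$, $z\al=t$ and
$\al(y_i)\in|U_i|^J_\al$ for all $i$. The term $t$ \emph{passes} at
$\vec p$ if:
\begin{description}
\item[(P1)] whenever $t=(c\vec x)\eta$ for a constructor
$c:(\vec x:\vec T)C\vec v$ and a valuation $\eta$ of $\G_c$,
$j\in\Acc(c)$, and $\eta(x)\equiv p_{\iota_x}$ for all predicate
variables $x$ of $T_j$, we have $x_j\eta\in\I{T_j}^J_\eta$;
\item[(P2)] for every test, the head-reducts of $(f\vec zz\vec y)\al$
are in $\I V^J_\al$.
\end{description}
We put
\[\varphi^J_C(\vec p)=\{t\in\SN\mid
\mbox{every $t'$ with $t\to^*t'$ passes at $\vec p$}\}.\]
\end{definition}

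This set satisfies (R1) and (R2) by its form. It satisfies (R3) because
neutral terms pass vacuously.

Order each $\cR_K$ pointwise, reading a missing value as $\top$. By
induction on $t$, $\I t$ and $|t|$ increase with the interpretation of
symbols or variables that occur only positively, and decrease with that
of those occurring only negatively. Indeed, the product clause and
$\Tot$ are antitone in the domain and monotone in the codomain, while
the domains of abstractions and the non-monotone arguments do not vary.

Consider the complete lattice of total interpretations of the constant
predicate symbols $\simeq C$ that are monotone in their monotone
arguments. By the positivity conditions, $\varphi$ is a monotone map of
this lattice into itself. We take its least fixpoint as $I$, by
induction on the precedence. Let $I^o$ be the transfinite iterates of
$\varphi$. The \emph{rank} of $t\in I_C(\vec p)$ is the least $o$ with
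$t\in I^o_C(\vec p)$. By (R2), reduction does not increase it.

\begin{lemma}[Completeness]
\label{lem-acc}
Let $c:(\vec x:\vec T)C\vec v$, let $j\in\Acc(c)$, and let $\eta$ be a
valuation of $\G_c$ with $(c\vec x)\eta\in\I{C\vec v}_\eta$. Then
$x_j\eta\in\I{T_j}_\eta$. If $j$ is recursive, with
$T_j=(\vec a:\vec W)D\vec w$, and $\eta'$ extends $\eta$ validly on
$\vec a:\vec W$, then the rank of $(x_j\vec a)\eta'$ in
$I_D(\V{\vec w}_{\eta'})$ is less than that of $(c\vec x)\eta$ in
$I_C(\V{\vec v}_\eta)$.
\end{lemma}

\begin{proof}
If $C$ is primitive, then $\I{T_j}_\eta=\SN$. Otherwise the rank of
$(c\vec x)\eta$ is a successor $o+1$, since this term is not neutral. By
(P1), $x_j\eta\in\I{T_j}^{I^o}_\eta\subseteq\I{T_j}_\eta$. If $j$ is
recursive, the interpretations of $\vec W$ and $\vec w$ do not depend on
$o$, so $(x_j\vec a)\eta'\in I^o_D(\V{\vec w}_{\eta'})$.\qed
\end{proof}

\section{Admissible recursors}

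Since completeness always holds, admissibility reduces to its other
half.

\begin{definition}[Admissible recursors]
$\Rec(C)$ is \emph{head-computable} w.r.t. a constructor
$c:(\vec x:\vec T)C\vec v$ if, for every valid valuation $\eta$ of
$\G_c$, the term $(c\vec x)\eta$ satisfies (P2) at $\V{\vec v}_\eta$,
with $J=I$. It is \emph{admissible} if this holds for all constructors
of $C$.
\end{definition}

A \emph{call} is a pair $(f,\al)$, where $f:(\vec x:\vec T)U$ and $\al$
is a valid valuation of $\G_f$. It is \emph{computable} if
$(f\vec x)\al\in\I U_\al$ and, when $f$ is simple, $I_f(\al)$ exists and
is in $\Tot_\al(U)$. If all calls of $f$ are computable, then $f$ is
defined at every valuation and $\V f\in|\tau_f|$. So the rule (symb) for
$f$ preserves soundness.

We compare calls first by the precedence, then along the status, and
last by reduction of the arguments. Along the status, a plain position
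is measured by its term, ordered by $\succ$. A ranked position of type
$C\vec v$ is measured by the rank of its term in $I_C(\V{\vec v}_\al)$.
This ordering is well founded. Reducing an argument increases no
measure, and so gives a smaller call.

The next two lemmas treat the rules subject to (C4). They do not involve
admissibility. The first uses the caps and aliens of Jouannaud and Okada
\cite{jo}.

\begin{lemma}[First-order rules]
\label{lem-fo}
Let $f$ be first-order and let $\al$ be a valuation of $\G_f$ with
$\vec x\al\in\SN$. Then $(f\vec x)\al\in\SN$. If $f$ is simple, then
$I_f(\al)$ exists.
\end{lemma}

\begin{proof}
Take the largest top part of a term that consists of first-order and
constant symbols applied to their arity. The subterms just below it are
the \emph{aliens}. Replacing them all by one variable gives the
\emph{cap}. The aliens of $(f\vec x)\al$ are in $\SN$. A step inside an
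alien decreases the multiset of aliens for $\succ$. Any other step
rewrites the cap and creates no new alien.

If first-order rules do not duplicate, steps of the second sort do not
increase the multiset. So the pair (aliens, cap) decreases
lexicographically. Otherwise all rules are first-order. We then use the
classical fact that a first-order step between well-typed terms induces
zero or more rewrite steps between their $\beta$-normal forms
\cite{btg,dougherty}. So the cap of the $\beta$-normal form is rewritten
zero or more times by each step, and at least once by a step outside the
aliens. An infinite reduction would therefore end inside the aliens,
which is impossible.

For the last claim, use induction on $(f\vec x)\al$ for $\succ$. We may
assume that the arguments are normal and that this term has a
head-reduct $r\sigma$. For each subterm $g\vec u$ of $r$ with $g$
simple, $I_g$ exists at $\V{\vec u}_\mu$ by the induction hypothesis.
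Since $r$ is algebraic, it is defined at $\mu$.\qed
\end{proof}

\begin{lemma}[Higher-order rules]
\label{lem-gs}
Let $f$ be higher-order, and assume that all calls smaller than the call
$(f,\al)$ are computable. If $(f\vec x)\al=f\vec l\sigma$ for a rule
$f\vec l\to r$, then $r$ is defined at the matching valuation $\mu$ and
$\V r_\mu\in|U|_\al$.
\end{lemma}

\begin{proof}
The term $f\vec l\sigma$ is well typed, so $\sigma\equiv\rho\sigma$.
With safety, this gives $\V{\gamma\rho}_\mu\equiv\al$ on the free
variables of $\vec T$ and $U$. By Lemma~\ref{lem-subst}, the types
$T_i\gamma\rho$ and $U\gamma\rho$ are interpreted at $\mu$ as $T_i$ and
$U$ are at $\al$. So it suffices to show that the judgments of
$\vdash_c$ are sound over $\mu$. Lemma~\ref{lem-sound} covers the
ordinary rules and the hypothesis covers (symb$^<$). Two rules remain.

\emph{(acc).} Consider a step
$(c\vec u,C\vec v\delta\rho)\rhd(u_j,U_j\delta\rho)$ inside $l_i$. Apply
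Lemma~\ref{lem-acc} to the valuation $\V{\delta\rho}_\mu$, with its
terms $\vec u\rho\sigma$ replaced by the convertible terms
$\vec u\sigma$. It shows that
$c\vec u\sigma\in\I{C\vec v\delta\rho}_\mu$ implies
$u_j\sigma\in\I{U_j\delta\rho}_\mu$. Starting from
$l_i\sigma\in\I{T_i\gamma\rho}_\mu$, we reach $x\sigma\in\I{x\G}_\mu$.

The second component of $\mu(x)$ is either $\top$ or an element of
$\Tot_\mu(T_k\gamma\rho)$, where $k=\kappa(x)$. In the latter case,
$x\G$ and $T_k\gamma\rho$ are both types of $x$, hence convertible. The
first is defined at $\mu$ by the premise. The second is defined at $\mu$
by Lemma~\ref{lem-subst}(3), because $\al$ is valid and $\tau_f$ has a
sound typing that uses only smaller symbols. By Lemma~\ref{lem-conv},
$\mu(x)\in|x\G|_\mu$.

\emph{(symb$^\simeq$).} Let $\mu'$ extend $\mu$ validly. By the
premises, $(g,\V\delta_{\mu'})$ is a call. By Lemma~\ref{lem-subst}(3),
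it suffices to show that it is smaller than $(f,\al)$. Equal arguments
have equal measures, and a strict subterm has a smaller plain measure.

Consider a ranked comparison of $l_i$ with $x\vec t$, where
$x\G=(\vec a:\vec W)D\vec w$. The derivation for $x\vec t$ contains
sound judgments $x:x\G$ and $t_k:W'_k$, with
$W'_k\equiv W_k\{\vec a\mapsto\vec t\}$. By induction on $k$, both of
these types are defined at $\mu'$, and Lemma~\ref{lem-conv} gives
$\V{t_k}_{\mu'}\in|W_k\{\vec a\mapsto\vec t\}|_{\mu'}$. So
$\V{\vec t}_{\mu'}$ is valid on $\vec a:\vec W$. The second part of
Lemma~\ref{lem-acc}, applied along the recursive steps as in (acc),
shows that the rank decreases.\qed
\end{proof}

\begin{theorem}[Strong normalization]
\label{thm}
Consider a CAC as in Section~\ref{sec-cac}, with $\to$ confluent and
(C1)--(C4) satisfied. If every $\Rec(C)$ is admissible, then every
well-typed term is strongly normalizable.
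\end{theorem}

\begin{proof}
First let $C$ be primitive. Every $t\in\SN$ satisfies (P1), by (C2).
Suppose that a test for $t$ at $\vec p$ has a head-reduct. Then $t$ is a
well-typed term $(c\vec x)\eta$. By (C2), $\eta$ is valid and
$\V{\vec v}_\eta\equiv\vec p$, so admissibility gives (P2). Thus
$I_C=\top$, and the equation $\I{C\vec v}_\al=I_C(\V{\vec v}_\al)$ holds
for all $C$, primitive or not.

We now show by induction that every call $(f,\al)$ is computable. Let
$t=(f\vec x)\al$. The reducts of $t$ by a step in an argument are in
$\I U_\al$, by the induction hypothesis. So are its head-reducts:
\begin{itemize}
\item if $f$ is a recursor, because $z\al\in I_C(\al(\vec z))$ satisfies
(P2) and $(f,\al)$ is a test;
\item if $f$ is first-order, by Lemma~\ref{lem-fo}, since
$\I U_\al=\SN$;
\item if $f$ is higher-order, by Lemma~\ref{lem-gs}.
\end{itemize}
If $f$ is not a constructor, then $t$ is neutral, and $t\in\I U_\al$ by
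(R3). If $f$ is a constructor, it only remains to see that $t$ itself
passes. Now (P1) holds because $\al$ is valid, and (P2) is
admissibility.

If $f$ is simple, we must also check $I_f(\al)$. By the induction
hypothesis, we may assume that the arguments are normal. If $t$ is
normal, then $I_f(\al)=\top$. Otherwise Lemma~\ref{lem-fo} or
Lemma~\ref{lem-gs} shows that $I_f(\al)$ exists and is in $\Tot_\al(U)$.

Thus (symb) preserves soundness, and every derivable judgment
$\G\vdash t:T$ is sound by Lemma~\ref{lem-sound}. Rename its variables
so that $\G$ is a part of $\Delta$. The valuation $x\mapsto(x,\top)$ is
valid, so $t\in\SN$.\qed
\end{proof}

The proof gives a little more. If $C$ is not primitive,
head-computability w.r.t. $c$ is used only at the calls of $c$. When
checking it, one may therefore assume that all calls of symbols $<c$ are
computable. Also, non-recursive $\rhd$-steps may use an argument outside
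(C1), if the first conclusion of Lemma~\ref{lem-acc} is assumed for it.

\section{The Calculus of Inductive Constructions}
\label{sec-cic}

We check that our notion of admissibility accepts the recursors for
which \cite{tlca} was written. First, (P2) yields the elimination-based
condition used there.

\begin{lemma}
\label{lem-elim}
If $t\in I_C(\vec p)$ and $(f,\al)$ is a test for $t$ at $\vec p$, then
$(f\vec zz\vec y)\al\in\I V_\al$.
\end{lemma}

\begin{proof}
This term is neutral and its arguments are in $\SN$. We use (R3) and
induction on the arguments. Reducing one of them gives a test for $t$ or
for a reduct of $t$, with the same $\I V_\al$. Head-reducts are covered
by (P2).\qed
\end{proof}

Let $C:(\vec q:\vec Q)(\vec z:\vec V)\star$ have strictly positive
constructors $c_i:(\vec q:\vec Q)(\vec x:\vec T)C\vec q\vec v$. The
canonical weak recursor of \cite{tlca} is
\[\begin{array}{c}
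rec:(\vec q:\vec Q)(\vec z:\vec V)(z:C\vec q\vec z)
(P:(\vec z:\vec V)C\vec q\vec z\A\star)(\vec y:\vec U)P\vec zz,\\[1mm]
rec\;\vec q\,'\,\vec z\;(c_i\vec q\vec x)\,P\vec y\ \to\
y_i\,\vec x\,\vec t\,',
\end{array}\]
where $U_i=(\vec x:\vec T)(\vec x':\vec T')P\vec v(c_i\vec q\vec x)$. If
$T_j=(\vec a:\vec W)C\vec q\vec w$, then
\[T'_j=(\vec a:\vec W)P\vec w(x_j\vec a),\qquad
t'_j=[\vec a:\vec W]\,rec\,\vec q\vec w(x_j\vec a)P\vec y.\]
Otherwise $T'_j=T_j$ and $t'_j=x_j$. The right-hand side takes its
parameters from the constructor, as the definition of recursors in
\cite{tlca} requires.

\begin{lemma}
Assume that $C$ is not declared primitive, that $\Rec(C)$ consists of
canonical weak recursors, and that all calls of symbols $<c_i$ are
computable. Then $\Rec(C)$ is head-computable w.r.t. $c_i$.
\end{lemma}

\begin{proof}
Let $\eta$ be a valid valuation of $\G_{c_i}$, and let $(rec,\al)$ be a
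test for $(c_i\vec q\vec x)\eta$ at $\V{\vec q\vec v}_\eta$. Extend
$\eta$ by the values $\al(P)$ and $\al(\vec y)$. It remains valid, since
the types of $P$ and $\vec y$ depend only on $\vec q$ and $P$.

Let $T_j=(\vec a:\vec W)C\vec q\vec w$. The type of $c_i$ has a sound
derivation, so the valid instances of $\vec W$ and $\vec w$ are in
$\SN$. If $\eta'$ extends $\eta$ validly to $\vec a$, then
$(x_j\vec a)\eta'\in I_C(\V{\vec q\vec w}_{\eta'})$, and the values of
$P$ and $\vec y$ give a test for this term. By Lemma~\ref{lem-elim}, the
body of $t'_j$ under $\eta'$ is in $\I{P\vec w(x_j\vec a)}_{\eta'}$. As
in the case (abs) of Lemma~\ref{lem-sound}, we get
$t'_j\eta\in\I{T'_j}_\eta$. Hence $(y_i\vec x\vec t\,')\eta$ is in
$\I{P\vec v(c_i\vec q\vec x)}_\eta=\I{P\vec zz}_\al$.\qed
\end{proof}

The last assumption is granted by the remark after Theorem~\ref{thm}.
For a constructor that no rule matches, there is nothing to check.
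Neither safety nor (I6) has been used, and $\Acc(c_i)$ may be empty. So
the weak recursors for finite sets and for heterogeneous equality
considered in \cite{tlca} are accepted, in their canonical form.

\section{Ill-typed instances}
\label{sec-cex}

In this section only, we use the interpretation printed in \cite{tlca}.
There, a product quantifies over all terms in the interpretation of its
domain, well typed or not. A variable of kind $N\A\star$ ranges over all
maps from terms to candidates that are invariant under reduction. A type
with no recursor and no accessible constructor argument is interpreted
by $\SN$.

\begin{proposition}
With that interpretation, there is a system that satisfies the
hypotheses of the main theorem of \cite{tlca} and is not strongly
normalizing.
\end{proposition}

\begin{proof}
Take, in increasing precedence, the constants $N:\star$, $a,b:N$,
$E:N\A\star$, $e:Ea$, $D:\star$ and $d:D$. Put
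\[\begin{array}{c}
T=(P:N\A\star)(n:N)\,En\A Pa\A Pn,\qquad B=(X:\star)X,\\[1mm]
H=D\A T\A B,\qquad Q=[n:N](H\A B).
\end{array}\]
Add $g:T$ of arity 4 and $h:H$ of arity 2, with the rules
\[g\,P\,n\,e\,u\to u,\qquad
h\,d\,y\to y\,Q\,a\,e\,([k:H]\,k\,d\,y)\,h.\]
Both rules are well typed, the first with $\G=P:N\A\star,\,u:Pa$ and
$\rho=\{n\mapsto a\}$. The first is safe and satisfies the General
Schema. The system is orthogonal, hence confluent. The well-typed term
$h\,d\,g$ loops:
\[h\,d\,g\ \to\ g\,Q\,a\,e\,([k:H]kdg)\,h\ \to\ ([k:H]kdg)\,h\ \to\
h\,d\,g.\]

Take $\Rec(D)=\{h\}$ and $\Rec(N)=\Rec(E)=\emptyset$. The symbol $h$ is
a weak recursor and is not a constructor. Completeness is vacuous, since
no constructor has an argument. It remains to prove that $h$ is
head-computable.

Let $L$ be the least candidate. It consists of the terms of $\SN$ that
are neutral together with all their reducts, and it is closed under
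application to terms of $\SN$. Let $y\in\I T$ and $u=[k:H]kdy$, so that
$u\in\SN$. Interpret $P$ by the map that sends the terms reducing to $b$
to $L$, and all other terms to $\SN$. We have $Q\in\I{N\A\star}$, and
$N$ and $Eb$ are interpreted by $\SN$. Therefore $y\,Q\,b\,e\,u\in L$.

The rules are left-linear, and neither $a$ nor $b$ occurs in a left-hand
side. So two terms that differ only by exchanging some occurrences of
$a$ and $b$ simulate each other step by step, and one is neutral exactly
when the other is. Hence $y\,Q\,a\,e\,u\in L$. The head-reduct
$y\,Q\,a\,e\,u\,h$ of $h\,d\,y$ is thus in $L\subseteq\I B$.\qed
\end{proof}

The proof in \cite{tlca} fails here because $g$ is not computable in its
interpretation: the ill-typed term $g\,Q\,b\,e\,u$ reduces to
$u\notin L$. Our valuations never produce this term. This is what
justifies the first sentence in the proof of Lemma~\ref{lem-gs}.

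\section{Conclusion}

Testing the head-reducts of recursors gives a single interpretation for
types with and without recursors. With well-typed valuations, one
induction on calls then proves strong normalization from confluence,
conditions (C1)--(C4) and head-computability. Some change to the
hypotheses of \cite{tlca} is necessary. With ours, canonical weak
recursors still need neither safety nor condition (I6).

\begin{thebibliography}{99}

\bibitem{lics} F.~Blanqui. Definitions by rewriting in the Calculus of
Constructions. In \emph{Proc. LICS}, pages 9--18, 2001.
arXiv:cs/0610065.

\bibitem{thesis} F.~Blanqui. \emph{Type Theory and Rewriting}. PhD
thesis, Universit\'e Paris XI, 2001. arXiv:cs/0610068.

\bibitem{tlca} F.~Blanqui. Inductive types in the Calculus of Algebraic
Constructions. In \emph{Proc. TLCA}, LNCS 2701, pages 46--59, 2003.
arXiv:cs/0610070.

\bibitem{mscs} F.~Blanqui. Definitions by rewriting in the Calculus of
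Constructions. \emph{Mathematical Structures in Computer Science},
15(1):37--92, 2005.

\bibitem{fi} F.~Blanqui. Inductive types in the Calculus of Algebraic
Constructions. \emph{Fundamenta Informaticae}, 65(1--2):61--86, 2005.

\bibitem{bgh} F.~Blanqui, G.~Genestier, and O.~Hermant. Dependency pairs
termination in dependent type theory modulo rewriting. In \emph{Proc.
FSCD}, 2019. arXiv:1906.11649.

\bibitem{btg} V.~Breazu-Tannen and J.~Gallier. Polymorphic rewriting
conserves algebraic strong normalization. \emph{Theoretical Computer
Science}, 83, 1991.

\bibitem{cg} T.~Coquand and J.~Gallier. A proof of strong normalization
for the Theory of Constructions using a Kripke-like interpretation.
Workshop on Logical Frameworks, 1990.

\bibitem{cc} T.~Coquand and G.~Huet. The Calculus of Constructions.
\emph{Information and Computation}, 76(2--3):95--120, 1988.

\bibitem{cic} T.~Coquand and C.~Paulin-Mohring. Inductively defined
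types. In \emph{Proc. COLOG-88}, LNCS 417.

\bibitem{dougherty} D.~Dougherty. Adding algebraic rewriting to the
untyped lambda calculus. \emph{Information and Computation}, 101, 1992.

\bibitem{girard} J.-Y.~Girard, Y.~Lafont, and P.~Taylor. \emph{Proofs
and Types}. Cambridge University Press, 1989.

\bibitem{jo} J.-P.~Jouannaud and M.~Okada. Abstract data type systems.
\emph{Theoretical Computer Science}, 173(2):349--391, 1997.

\bibitem{luo} Z.~Luo. \emph{An Extended Calculus of Constructions}. PhD
thesis, University of Edinburgh, 1990.

\bibitem{matthes} R.~Matthes. \emph{Extensions of System F by Iteration
and Primitive Recursion on Monotone Inductive Types}. PhD thesis, LMU
M\"unchen, 1998.

\bibitem{riba} C.~Riba. On the values of reducibility candidates. In
\emph{Proc. TLCA}, 2009.

\end{thebibliography}

\end{document}
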